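\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Growth laws for Backtracking gradient descent]{Finitely many growth laws for Backtracking gradient descent on definable $C^1$ functions bounded from below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
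Truong and Nguyen showed that, for a $C^1$ function with at most countably many critical points, Backtracking gradient descent either converges or escapes to infinity. Escape is unavoidable when a cross-entropy cost is driven to zero, and their theorem does not describe it. We determine the leading term of the iterates for a class of functions which contains the usual smooth costs of Deep Learning.

{\bf Theorem.} Let $f:\R^m\to\R$ be $C^1$, bounded from below, and definable in an o-minimal structure. There are finitely many functions $\varrho_i$, tending to infinity and depending only on $f$, with the following property. Let $\{z_n\}$ be a Backtracking gradient descent sequence, with any initial point and any hyper-parameters, and let $\tau_n$ be the sum of its first $n$ learning rates. (1) Either $\{z_n\}$ converges to a critical point, or $z_n/\varrho_i(\tau_n)$ converges to a non-zero vector for some $i$. In particular, $\{z_n\}$ converges in the real projective space. (2) If $z_n\to z_\infty$ and $f$ is real analytic near $z_\infty$, then either the convergence is at least linear, or $\tau_n^{1/(l-2)}(z_n-z_\infty)$ converges to a non-zero vector for some rational $l\geq3$.

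Each $\varrho_i$ solves a one-dimensional gradient flow. Part (1) needs no Lipschitz condition on $\nabla f$. It holds although the iterates can zigzag forever and, unlike the gradient flow, have infinite length in projective space. Part (1) has a version for Backtracking Momentum with momentum bounded away from $1$, but fails for Inexact Backtracking gradient descent. It also has a version for escaping runs on non-smooth definable costs, provided Armijo's condition holds along the run.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^m\to\R$ be of class $C^1$, and fix hyper-parameters $\bar\delta>0$ and $0<\alpha,\beta<1$. Backtracking gradient descent (Backtracking GD) starts from a point $z_0$ and sets
\begin{equation}\label{eq:gd}
z_{n+1}=z_n-\delta_n\nabla f(z_n),
\end{equation}
where the learning rate $\delta_n$ is the first of the numbers $\bar\delta,\beta\bar\delta,\beta^2\bar\delta,\ldots$ to satisfy Armijo's condition \cite{armijo}
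\begin{equation}\label{eq:armijo}
f(z_n)-f(z_{n+1})\geq\alpha\delta_n\|\nabla f(z_n)\|^2 .
\end{equation}
Throughout, $\tau_n=\delta_0+\cdots+\delta_{n-1}$.

Truong and Nguyen \cite[Theorem 2.1]{TN} proved that if $f$ has at most countably many critical points, then either $\{z_n\}$ converges to one of them or $\|z_n\|\to\infty$. They view the sequence in the real projective space $\PR^m\supset\R^m$, and show that its cluster set there is connected when $\{f(z_n)\}$ is bounded. This produces a limit if the cluster set meets $\R^m$. It does not produce one if the cluster set lies at infinity.

For Deep Neural Networks (DNN), which motivate \cite{TN}, the second alternative matters as much as the first. The cross-entropy cost is positive everywhere, so the parameters diverge in every run which drives it to $0$. Three questions then remain. Does the sequence converge in $\PR^m$? How fast do the parameters grow and the cost decrease? And is there a counterpart, for such runs, of the heuristic in \cite[Section 2.4]{TN} that Backtracking GD eventually behaves like Standard GD, the method with a constant learning rate?

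We answer these questions for $C^1$ functions which are bounded from below and definable in an o-minimal structure. To leading order, an escaping run is a trajectory of the gradient flow of a \emph{radial} function, read at time $\tau_n$. Up to a dilation, this radial function belongs to a finite list determined by $f$. Standard GD obeys the same law, with the same list, whenever it satisfies Armijo's condition. By an inversion, we also find the leading term of every run which converges sublinearly to a point near which $f$ is real analytic.

The main difficulty is that Armijo's rule does not keep the steps parallel to the flow. In a valley, it accepts an unstable learning rate until the oscillation across the valley is comparable with the progress along it. Already for $f(x,y)=e^{-x}+\frac32y^2$, the iterates can have infinite length in $\PR^2$ (Example \ref{ex:zigzag}). The usual method for gradient flows, which is to bound this length, therefore cannot apply to the iterates themselves.

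Our proof has three steps. First we find a function $R$ such that $R(f(z_n)-\lim f(z_n))$ is comparable with $\|z_n\|$. Then we group the steps into blocks in which the oscillations cancel, up to a polynomially small error. Finally we construct a bounded function which decreases, on each block, by at least the change of direction, up to a summable error.

Section 2 states the results, gives examples showing the role of the assumptions, and compares with earlier work. Section 3 contains the proofs, and Section 4 lists some open questions.

\section{Statement of the results and comparison to previous work}

For positive quantities, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ eventually stays between two positive constants.

\subsection{Main theoretical results}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$ which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals \cite{vdD,vdDM}. We fix one. Its members are called \emph{definable}, and so are the maps whose graphs belong to it. Examples are the semialgebraic sets and the globally subanalytic sets. Every o-minimal structure is contained in another one, its \emph{Pfaffian closure}, in which $\exp$ and the antiderivatives of continuous definable functions of one variable are definable \cite{speissegger}.

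\begin{definition}
A \emph{profile} is a convex definable $C^2$ function $\Phi$ on a half-line $(r_0,\infty)$, with $\Phi'<0$ and with a finite limit $\Phi(\infty)$. Its \emph{growth law} is a solution $\varrho$ of
\[
\varrho'(\tau)=-\Phi'(\varrho(\tau)).
\]
A sequence $\{z_n\}$ \emph{follows} $\Phi$, with clock $\tau_n$, if $\tau_n\to\infty$ and there are a number $w>0$ and a unit vector $\theta$ such that
\begin{equation}\label{eq:follow}
z_n=(w\theta+o(1))\,\varrho(\tau_n/w^2),\qquad \Phi^{-1}(f(z_n))\sim\varrho(\tau_n/w^2).
\end{equation}
\end{definition}

The curve $\tau\mapsto w\varrho(\tau/w^2)\theta$ is a trajectory of the gradient flow of the radial function $\Phi(\|z\|/w)$. The function $\varrho$ is increasing, concave and unbounded. It is unique up to a shift of time, which does not affect (\ref{eq:follow}). By concavity, $\varrho(\tau/w^2)\asymp\varrho(\tau)$. Their ratio is definable in the Pfaffian closure, so it converges. Thus (\ref{eq:follow}) implies that $z_n/\varrho(\tau_n)$ converges to a non-zero vector.

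\begin{theorem}\label{thm:main}
Let $f:\R^m\to\R$ be $C^1$, definable and bounded from below. There is a finite set of profiles, depending only on $f$, such that for all $z_0,\bar\delta,\alpha,\beta$, the Backtracking GD sequence $\{z_n\}$ satisfies one of the following.

1) It converges to a critical point of $f$.

2) It follows one of these profiles, with clock $\tau_n$.

In particular, $\{z_n\}$ converges in $\PR^m$.
\end{theorem}

\begin{corollary}\label{cor:power}
Assume moreover that $f$ is globally subanalytic (for example semialgebraic, or a polynomial). In case 2) there is a rational number $l>0$, from a finite set depending only on $f$, such that
\begin{equation}\label{eq:power}
\frac{z_n}{\tau_n^{1/(l+2)}}\to z_*\neq0,\qquad f(z_n)-\lim_k f(z_k)\sim\frac{\|z_n\|^2}{l(l+2)\tau_n}.
\end{equation}
\end{corollary}

\begin{proof}
A globally subanalytic profile has a convergent Puiseux expansion at infinity. Hence $\Phi(r)-\Phi(\infty)\sim Ar^{-l}$ and $-\Phi'(r)\sim Alr^{-l-1}$, with $A>0$ and $l>0$ rational. Then $\varrho(\tau)^{l+2}\sim Al(l+2)\tau$, and (\ref{eq:follow}) gives (\ref{eq:power}) for any sequence following $\Phi$.
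\end{proof}

For convergent runs we have the following companion result.

\begin{theorem}\label{thm:finite}
Let $f:\R^m\to\R$ be $C^1$, and real analytic near a point $z_\infty$. Let $\{z_n\}$ be a Backtracking GD sequence converging to $z_\infty$. Then $\tau_n\asymp n$, and one of the following holds.

1) $\|z_n-z_\infty\|=O(\chi^n)$ for some $0<\chi<1$.

2) There is a rational number $l\geq3$, from a finite set depending only on $f$ and $z_\infty$, such that
\[
\tau_n^{1/(l-2)}(z_n-z_\infty)\to z_*\neq0,\qquad f(z_n)-f(z_\infty)\sim\frac{\|z_n-z_\infty\|^2}{l(l-2)\tau_n}.
\]
\end{theorem}

\begin{remark}
The selected profile, as well as $w$ and $\theta$, may depend on the initial point and the hyper-parameters. The list of profiles does not.

For a sequence with $\|z_n\|\to\infty$, the proof of Theorem \ref{thm:main} uses only (\ref{eq:gd}), (\ref{eq:armijo}) and $0<\delta_n\leq\bar\delta$. So case 2) also describes the escaping runs of Two-way Backtracking GD \cite[Section 2.5]{TN}, and those of Standard GD with learning rate less than $2/L$ when $\nabla f$ is $L$-Lipschitz. In this sense the heuristic of \cite[Section 2.4]{TN} extends to escaping runs.
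\end{remark}

\begin{example}[DNN]
Consider a network of any size built from affine layers, skip connections, sigmoid, $\tanh$, softplus or GELU activations, softmax attention, and normalisation layers with the usual positive constant under the square root. Its full-batch cross-entropy or quadratic cost is non-negative, real analytic, and definable in the Pfaffian closure of the semialgebraic sets. Thus every run of Backtracking GD converges at least linearly, or converges with a tangent and a power law, or escapes as in (\ref{eq:follow}). No homogeneity of the network and no separability of the data is assumed.
\end{example}

\subsection{A generalisation of Theorem \ref{thm:main}}

Let $f$ be a definable function on a set $\Omega\subset\R^m$. A \emph{gradient field} for $f$ is a definable set $\cG\subset\Omega\times\R^m$ such that, along every $C^1$ curve $(z(t),g(t))$ in $\cG$,
\begin{equation}\label{eq:chain}
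\frac{d}{dt}f(z(t))=\ip{g(t)}{z'(t)}\quad\text{for almost every }t.
\end{equation}
The graph of $\nabla f$ is one, if $f$ is $C^1$.

\begin{definition}\label{def:escape}
An \emph{escaping sequence} consists of pairs $(z_n,g_n)\in\cG$ with $g_n\neq0$, numbers $\delta_n>0$ and auxiliary points $x_n\in\R^m$, such that $\|z_n\|\to\infty$, $\inf_nf(z_n)>-\infty$, and the following holds. Put $d_n=\max\{\|z_{n+1}-z_n\|,\delta_n\|g_n\|\}$. Then for some $0<\alpha,\gamma<1$ and all large $n$,
\begin{gather}
f(z_n)-f(z_{n+1})\geq\alpha\|g_n\|d_n,\label{eq:D1}\\
d_n+\|x_n-z_n\|\leq\|z_n\|^{1-\gamma},\label{eq:D2}\\
\|x_{n+1}-x_n+\delta_ng_n\|\leq\|z_n\|^{-\gamma}d_n.\label{eq:D3}
\end{gather}
\end{definition}

For GD one takes $x_n=z_n$. The points $x_n$ will be needed for momentum, and the error in (\ref{eq:D3}) for Theorem \ref{thm:finite}.

\begin{theorem}\label{thm:general}
Let $\cG$ be a gradient field for a definable function $f$. There is a finite set of profiles, depending only on $f$ and $\cG$, such that every escaping sequence follows one of them, with clock $\tau_n=\delta_0+\cdots+\delta_{n-1}$.
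\end{theorem}

\begin{example}[Non-smooth functions]
For a locally Lipschitz definable cost, such as that of a ReLU network, the Clarke subdifferential and the output of backpropagation are gradient fields \cite{BP}. Assume that the cost is bounded from below. Consider a run with $\|z_n\|\to\infty$ and bounded learning rates which satisfies (\ref{eq:gd}) and (\ref{eq:armijo}), with $g_n$ in place of $\nabla f(z_n)$. Its steps tend to $0$, so Theorem \ref{thm:general} applies once any steps with $g_n=0$ are discarded. Here (\ref{eq:armijo}) is an assumption on the run, since backtracking need not terminate at a point of non-differentiability.
\end{example}

\subsection{Backtracking Momentum and Inexact Backtracking GD}

Backtracking Momentum \cite[Section 2.3]{TN} has the form
\begin{equation}\label{eq:mmt}
v_n=\mu_nv_{n-1}+\delta_n\nabla f(z_n),\qquad z_{n+1}=z_n-v_n,
\end{equation}
with $\delta_n>0$ and $0\leq\mu_n\leq\bar\mu$. Its acceptance tests ensure that, for a constant $A$,
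\begin{equation}\label{eq:mmt2}
\begin{gathered}
\delta_n\|\nabla f(z_n)\|\leq A\|v_n\|,\qquad\|v_n\|\leq A\|\nabla f(z_n)\|,\\
\|\nabla f(z_n)\|\,\|v_n\|\leq A\,(f(z_n)-f(z_{n+1})).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:mmt}
Let $f$ be as in Theorem \ref{thm:main}, and let $\{z_n\}$ satisfy (\ref{eq:mmt}) and (\ref{eq:mmt2}) with $\bar\mu<1$. Put $\Gamma_n=\mu_n+\mu_n\mu_{n+1}+\cdots$. Then either $\{z_n\}$ converges, or it follows one of the profiles of Theorem \ref{thm:main} with clock $\sum_{k<n}(1+\Gamma_{k+1})\delta_k$.
\end{theorem}

In \cite{TN}, this method is analysed as a case of Inexact Backtracking GD. There the search direction only has a length comparable to that of the gradient, and makes a uniformly acute angle with it. At infinity this is not enough.

\begin{example}
Let $f(z)=1/(1+|z|^2)$ on $\mathbb{C}=\R^2$, let $z_0\neq0$, and search along $-e^{i\pi/4}\nabla f(z_n)$. Then $z_{n+1}=(1+h_ne^{i\pi/4})z_n$ with $h_n>0$, so $|z_n|$ increases. Since $0$ is the only critical point, $|z_n|\to\infty$ by \cite[Theorem 2.7]{TN}. Hence $h_n\to0$ and $\sum h_n=\infty$. The increments of $\arg z_n$ are asymptotic to $h_n/\sqrt2$, so every direction is a cluster point of $z_n/|z_n|$.
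\end{example}

\subsection{Comparison to previous work}

For definable $C^1$ functions, convergence of a run which has a cluster point in $\R^m$ is known. It follows from Kurdyka's inequality \cite{kurdyka} by the argument of Absil, Mahony and Andrews \cite{AMA}. The \L ojasiewicz exponent gives upper bounds on the rate of convergence, as in \cite{AB}, whereas Theorem \ref{thm:finite} gives the leading term. For analytic gradient flows, the corresponding classification of rates is due to Choi and Hung \cite{CH}.

Convergence of directions along gradient flows is Thom's gradient conjecture. It was proved for analytic functions by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, for polynomially bounded structures in \cite{KP}, and at infinity for semialgebraic $C^2$ functions by Grandjean \cite{grandjean}. Recently Do, Jentzen and Kuckuck \cite{DJK} proved it in every o-minimal structure, both at a point and at infinity; see also \cite{nonosc} for non-oscillation. We do not use these theorems. The results of \cite{KMP,KP,grandjean,DJK} assert that the direction has finite length, and this is false for Backtracking GD.

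\begin{example}\label{ex:zigzag}
Let $f(x,y)=e^{-x}+\frac32y^2$, $\bar\delta=1$, $\alpha=\beta=\frac12$, $x_0\geq1$ and $y_0\neq0$. The gradient is $3$-Lipschitz for $x\geq0$, so $\delta_n\in\{1,\frac12,\frac14\}$. Thus $x_n$ increases to $\infty$, and $y_n$ is multiplied at each step by $-2$, $-\frac12$ or $\frac14$.

With $u=e^{-x}\leq\frac12$, a step with learning rate $1$ changes $f$ by at most $-u^2+\frac12u^3+\frac92y^2$. It is therefore accepted if $|y|\leq u/6$. So $|y_n|e^{x_n}$ at least doubles when it is at most $1/6$, and never drops by a factor larger than $4$. Eventually it stays above $1/24$, and then $|y_{n+1}-y_n|\geq(x_{n+1}-x_n)/8$. As $y_n$ is bounded, $\sum|y_{n+1}/x_{n+1}-y_n/x_n|=\infty$.
\end{example}

In Deep Learning, Soudry et al.\ \cite{soudry} proved that $z_n/\log n$ converges for logistic regression on separable data, with a small constant learning rate. For homogeneous networks which fit the data, Lyu and Li \cite{LL} found the order of growth, and Ji and Telgarsky \cite{JT} proved that the flow converges in direction. Cai et al.\ \cite{cai} obtained convergence in direction for near-homogeneous networks under a strong separability condition, including for GD under further assumptions. They note that normalisation layers and softmax attention are outside their setting. These papers also relate the limit to a margin maximisation problem, which we do not do.

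Several ideas in our proofs have earlier sources. Control functions come from \cite{KMP}. Choosing on each level set a point where the gradient is nearly minimal comes from \cite{kurdyka,DK}, and integrable bounds for the speed of moving definable sets appear in \cite{DD}. Convex hulls of nearby gradients go back to Goldstein \cite{goldstein}. The auxiliary sequence for momentum is a standard device; see \cite{GFJ}. Lai and Song \cite{LS} follow subgradient sequences through neighbourhoods of strata; see also \cite{CS}. The proof in \cite{LS} uses Lipschitz stratifications, which need not exist once $\exp$ is definable. Proposition \ref{prop:chain} is a substitute valid in every o-minimal structure.

The last two examples show that neither definability nor the lower bound can be removed from Theorem \ref{thm:main}.

\begin{example}
The function $f(x,y)=e^{-x}+(y-x\sin x)^2$ is positive and real analytic. It has no critical points, so it is Morse. For every run, $\|z_n\|\to\infty$ by \cite[Theorem 2.1]{TN}, and the steps tend to $0$ by (\ref{eq:armijo}). Since $f(z_n)$ is bounded, $x_n\to\infty$ and $y_n/x_n=\sin x_n+o(1)$. So no run converges in $\PR^2$.
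\end{example}

\begin{example}
Let $f(x,y)=-\frac14x^4+x^2y^2-25y^4$ and $\bar\delta=1$. Put $t=y/x$, and assume $x\geq10$ and $0<|t|\leq\frac18$. A step with learning rate $1$ gives
\[
x^+=x^3(1-2t^2+x^{-2}),\qquad t^+=-t\,\frac{2-100t^2-x^{-2}}{1-2t^2+x^{-2}}.
\]
Since $|t|(2-100t^2)<\frac19$, the new point is in the same region. The step is accepted, because the new value of $f$ is at most $-x^{12}/5$, the old one is at least $-x^4$, and $\|\nabla f\|^2\leq2x^6$. The sign of $t_n$ alternates, and $|t^+|>|t|$ when $|t|\leq\frac1{20}$. So the run does not converge in $\PR^2$.
\end{example}

\section{Proofs of main theoretical results}

\subsection{Facts on definable sets}

We use the following standard results \cite{vdD,vdDM}: the monotonicity theorem, $C^k$ cell decomposition, definable choice, the uniform bound on the number of connected components in a definable family, and the inequality $\dim(\overline S\setminus S)<\dim S$ for non-empty $S$. Definable curves are piecewise $C^1$, and statements about their derivatives are meant outside finitely many points. Two consequences will be used often.

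\smallskip
(F1) For every definable family of curves there is a constant $C$ such that each curve $\xi$ of the family with values in a ball of radius $\sigma$ satisfies $\int\|\xi'\|\leq C\sigma$. Indeed, each coordinate has a bounded number of monotone pieces. In particular, a bounded definable curve has an integrable derivative.

(F2) Let $u,v\geq0$ be definable near an endpoint of an interval. If $u$ is integrable there and $v$ is not, then $u=o(v)$. Indeed, $u/v$ has a limit in $[0,\infty]$.

\begin{lemma}\label{lem:majorant}
Let $s$ and $h\geq0$ be definable functions on a definable set $S$. Assume that $h$ is integrable at $s=+\infty$ along every definable curve in $S$ parametrised by $s$. Then there is a definable $C^1$ function $a(s)\geq s^{-2}$, integrable and tending to $0$ at $+\infty$, such that $h\leq a(s)$ at all points of $S$ where $s$ is large.
\end{lemma}

\begin{proof}
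Let $h^*(s)$ be the supremum of $\min\{1,h\}$ over the fibre of $s$, with $\sup\emptyset=0$. Either the fibres are eventually empty, or definable choice gives a curve along which $h\geq h^*/2$. So $h^*$ is integrable. Being eventually monotone, it tends to $0$. Take $a=h^*+s^{-2}$.
\end{proof}

\subsection{Finding the profile}\label{sec:profile}

Let $f$ and $\cG$ be as in Theorem \ref{thm:general}. For $0<\kappa<1$ and $y\in\R$, define
\[
A_\kappa(y)=\{\|z\|:\ (z,g)\in\cG,\ f(z)=y,\ |\ip gz|\geq\kappa\|g\|\|z\|>0\}.
\]
A \emph{gauge} is a positive definable function $R$ on an interval $(0,\bar y)$, which we shrink whenever convenient. If $R$ is unbounded near $0$, then $|R'|/R$ is monotone and not integrable near $0$. So we may assume that $R$ is $C^2$, that $R'<0$, and that $\log R$, and hence $R$, is convex.

A pair $(c,R)$ is \emph{admissible} if $R$ is an unbounded gauge and, for some $\kappa$, we have $R(y)\in A_\kappa(c+y)$ for all small $y>0$. Two such pairs are \emph{equivalent} if they have the same $c$ and their gauges satisfy $R_1\asymp R_2$ at $0$.

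\begin{lemma}\label{lem:radial}
1) There is a constant $C$ such that $\int_{A_\kappa(y)}dr/r\leq C/\kappa$ for all $\kappa$ and $y$.

2) There are finitely many equivalence classes of admissible pairs.
\end{lemma}

\begin{proof}
1) For $r\in A_\kappa(y)$ choose $z=r\theta$ and $g$ as in the definition, definably in $(\kappa,y,r)$. Differentiating $f(z)=y$ in $r$ gives $\ip g{\theta+r\partial_r\theta}=0$. Hence $\|\partial_r\theta\|\geq\kappa/r$, and (F1) applies.

2) Let $N_0$ bound the number of components of all the sets $A_\kappa(y)$ and $\{y:r\in A_\kappa(y)\}$. Note that finitely many admissible pairs always admit a common $\kappa$.

Suppose that there are $N_0+1$ inequivalent admissible pairs with the same $c$. The ratio of any two of their gauges tends to $0$ or $\infty$. By 1), for small $y$ their values lie in different components of $A_\kappa(c+y)$, which is impossible.

Suppose that there are admissible pairs $(c_i,R_i)$ with $c_0<\cdots<c_{N_0}$. For every large $r$, the $N_0+1$ numbers $c_i+R_i^{-1}(r)$ belong to $\{y:r\in A_\kappa(y)\}$, so two consecutive ones are in the same component. Therefore the sets $A_\kappa((c_{i-1}+c_i)/2)$ cover a half-line, contradicting 1).
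\end{proof}

We choose a representative $(c,R)$ in each class. \emph{The profiles of Theorem \ref{thm:general} are the functions $\Phi=c+R^{-1}$.}

From now on we fix an escaping sequence, and discard finitely many of its terms whenever convenient. By (\ref{eq:D1}), $f(z_n)$ decreases strictly. We subtract a constant from $f$ so that the limit is $0$, and put
\[
y_n=f(z_n)>0,\qquad r_n=\|z_n\|,\qquad h_n=d_n/r_n.
\]
Then $h_n\to0$, $r_{n+1}\sim r_n$, and
\begin{equation}\label{eq:basic}
\log r_{n+1}-\log r_n\leq h_n\leq\frac{y_n-y_{n+1}}{\alpha r_n\|g_n\|}.
\end{equation}

\begin{lemma}\label{lem:gauge}
There is a gauge $R$ with $r_n\asymp R(y_n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: for every gauge $R$, the ratio $w_n=r_n/R(y_n)$ tends to $0$, tends to $\infty$, or satisfies $w_n\asymp1$.}

This is clear if $R$ is bounded. Let $R$ be unbounded, and suppose that none of the three holds. Then $w_n\leq k<w_{n+1}$ happens infinitely often, either for every large $k$ or for every small $k>0$.

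Put $\kappa=\alpha/2$. For small $y$, the endpoints of the components of $A_\kappa(y)$ are finitely many gauges, and the two endpoints of a component have bounded ratio by Lemma \ref{lem:radial}. Their ratios to $R$ have limits in $[0,\infty]$. So for all large $k$ and all small $k>0$, the interval $[kR(y)/2,kR(y)]$ misses $A_\kappa(y)$ for small $y$. Choose $k$ with both properties. After replacing $R$ by $kR$, we have $k=1$.

We claim that, for small $y$, every $(z,g)\in\cG$ with $g\neq0$, $f(z)=y$ and $R(y)/2\leq\|z\|\leq R(y)$ satisfies
\begin{equation}\label{eq:barrier}
\alpha\|z\|\|g\|\,|R'(y)|/R(y)\geq1.
\end{equation}
Otherwise there is a definable curve $z(y)=r(y)\theta(y)$, $g(y)$ of counterexamples, with $\|\theta\|=1$. By (F1) and (F2), both $\|\theta'\|$ and $r'/r-R'/R$ are $o(|R'|/R)$. Since $r(y)\notin A_\kappa(y)$,
\[
1=\ip g{z'}\leq r\|g\|\big(\kappa|r'|/r+\|\theta'\|\big)=(\alpha/2+o(1))\,r\|g\|\,|R'|/R,
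\]
which is a contradiction.

If $n$ is large and $w_n\leq1<w_{n+1}$, then $w_n\geq1/2$, because $w_{n+1}\leq(1+h_n)w_n$. By convexity of $\log R$, (\ref{eq:basic}) and (\ref{eq:barrier}),
\[
\log\frac{R(y_{n+1})}{R(y_n)}\geq\frac{|R'(y_n)|}{R(y_n)}(y_n-y_{n+1})\geq h_n\geq\log\frac{r_{n+1}}{r_n}.
\]
So $w_{n+1}\leq w_n$. This contradiction proves Step 1.

\emph{Step 2.} Suppose that the lemma is false, so that $r_n/R(y_n)$ tends to $0$ or $\infty$ for every gauge $R$. Define
\[
\Lambda(y,r)=\sup\Big\{\frac1{r\|g\|}:\ (z,g)\in\cG,\ g\neq0,\ f(z)=y,\ \|z\|=r\Big\},
\]
with $\sup\emptyset=0$. Where $\Lambda>0$, choose $z=r\theta$ and $g$ with $1/(r\|g\|)\geq\frac12\min\{\Lambda,M\}$, definably in $(y,r,M)$. Then $1=r\ip g{\partial_y\theta}$, so $\min\{\Lambda,M\}\leq2\|\partial_y\theta\|$. Apply (F1) and let $M\to\infty$. Together with (\ref{eq:basic}), this gives a constant $C_0$ such that
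\begin{equation}\label{eq:Lambda}
\int\Lambda(y,r)\,dy\leq C_0\ \text{ for all }r,\qquad\alpha h_n\leq\Lambda(y_n,r_n)(y_n-y_{n+1}).
\end{equation}

By cell decomposition, the graphs of finitely many continuous gauges cut $(0,\bar y)\times(1,\infty)$ into open bands, on each of which $\Lambda$ is $C^1$ and its two partial derivatives have constant sign. (By (\ref{eq:Lambda}), $\Lambda$ cannot be infinite on a band.) By our supposition, $(y_n,r_n)$ eventually stays in one band $B=\{R_-(y)<r<R_+(y)\}$, and
\begin{equation}\label{eq:room}
r_n/R_-(y_n)\to\infty,\qquad r_n/R_+(y_n)\to0.
\end{equation}
Here $R_+$ is an unbounded gauge or is identically $\infty$. If $R_-$ is bounded, we replace it by a constant upper bound. Now $R_\pm$ are non-increasing, so $B$ meets each line $r=\text{const}$ in an interval. Fix $K>1+C_0/\alpha$.

\emph{Case 1: $\partial_y\Lambda\leq0$ on $B$.} For large $r$ there are indices $n_1<n_2$ such that $r_n\in[r,e^Kr]$ for $n_1\leq n\leq n_2$, and $r_{n_2}/r_{n_1}\geq e^{K-1}$. By (\ref{eq:room}), the rectangle $[y_{n_2},y_{n_1}]\times[r,e^Kr]$ lies in $B$. Let $r_*=e^Kr$ if $\partial_r\Lambda\geq0$ on $B$, and $r_*=r$ otherwise. Then
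\[
\alpha(K-1)\leq\alpha\sum_{n_1\leq n<n_2}h_n\leq\sum_{n_1\leq n<n_2}\Lambda(y_n,r_*)(y_n-y_{n+1})\leq\int\Lambda(y,r_*)\,dy\leq C_0,
\]
a contradiction.

\emph{Case 2: $\partial_y\Lambda>0$ on $B$.} If $R_+=\infty$, then $\Lambda(y_n,r_n)\leq C_0/(\bar y-y_n)$ is bounded. So $\sum h_n<\infty$, contradicting $r_n\to\infty$.

Otherwise put $S(t)=R_+^{-1}(e^t)$ and $t_n=\log r_n$. The function $S$ decreases to $0$. Its derivative is a definable function of $e^t$, hence eventually monotone, so $S$ is eventually convex. By (\ref{eq:room}), $y_n<S(t_n+K)$ for large $n$. The segment $[y_n,S(t_n))\times\{r_n\}$ lies in $B$, and its length is at least
\[
S(t_n)-S(t_n+K)\geq K|S'(t_n+K)|.
\]
Thus $\Lambda(y_n,r_n)|S'(t_n+K)|\leq C_0/K\leq\alpha$. By convexity and (\ref{eq:Lambda}),
\[
S(t_n+K)-S(t_{n+1}+K)\leq|S'(t_n+K)|\,h_n\leq y_n-y_{n+1}.
\]
So the positive sequence $S(t_n+K)-y_n$ is non-decreasing. But it tends to $0$, a contradiction.
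\end{proof}

Given a gauge $R$ as in Lemma \ref{lem:gauge}, put $F=R\circ f$ on $\{0<f<\bar y\}$. The pairs $(z,R'(f(z))g)$ with $(z,g)\in\cG$ form a gradient field $\cG_F$ for $F$. Define
\[
\rho_n=R(y_n),\qquad G_n=R'(y_n)g_n,\qquad\eta_n=\delta_n/|R'(y_n)|,
\]
so that $\eta_nG_n=-\delta_ng_n$. Fix $V$ with $|\log(r_n/\rho_n)|\leq V-1$. Note that $\rho_{n+1}=O(\rho_n)$.

\begin{lemma}\label{lem:normal}
We have
\begin{gather}
\rho_{n+1}-\rho_n\geq\alpha\|G_n\|d_n,\qquad d_n=O(\rho_{n+1}-\rho_n),\label{eq:N1}\\
\ip{G_n}{z_n/\rho_n}=1+o(\|G_n\|).\label{eq:N2}
\end{gather}
Moreover, $R\asymp R_1$ for some admissible pair $(0,R_1)$.
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{eq:D1}) and the convexity of $R$.

If (\ref{eq:N2}) fails, there are $\kappa>0$ and a definable curve $(\rho u(\rho),G(\rho))$ in $\cG_F$, defined for large $\rho$, with $F(\rho u)=\rho$, $\|u\|\leq e^V$ and $|1-\ip Gu|>\kappa\|G\|$. But $1=\ip G{u+\rho u'}$, and $\rho u'\to0$ by (F1) and (F2). This proves (\ref{eq:N2}). It follows that $\|G_n\|\geq e^{-V}/2$ for large $n$, which gives the second part of (\ref{eq:N1}).

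Suppose that $\ip{g_n}{z_n}=o(r_n\|g_n\|)$. By (\ref{eq:D2}) and (\ref{eq:D3}),
\[
\|x_{n+1}\|-\|x_n\|\leq\frac{\ip{x_{n+1}-x_n}{x_n}}{\|x_n\|}+\frac{\|x_{n+1}-x_n\|^2}{2\|x_n\|}=o(d_n).
\]
Summing and using (\ref{eq:N1}), we get $r_n=o(\rho_n)$, which is false. So for some $\kappa$ we have $r_n\in A_\kappa(y_n)$ infinitely often. The definable set of those $y$ for which $A_\kappa(y)$ meets $[e^{-V}R(y),e^VR(y)]$ thus contains all small $y>0$. Definable choice gives $R_1$.
\end{proof}

We may therefore assume that $(0,R)$ is one of our representatives. The profiles have now been chosen in the original structure. In the rest of the proof of Theorem \ref{thm:general}, we work in its Pfaffian closure.

\subsection{A chain rule for polygonal paths}

Let $\cN\subset\R^D\times\R^D$ be a definable set of pairs $(Y,N)$ with $\|N\|\leq1$, such that $\ip N{Y'}=0$ along every definable curve in $\cN$. In our application, $N$ is a normal vector to the graph of $F$ at $Y$.

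A \emph{chain of mesh $\ell$} is a polygonal path $P_0,\ldots,P_M$ whose links $[P_i,P_{i+1}]$ have length at most $\ell$, where each link carries a pair $(Y_i,N_i)\in\cN$ with $\|Y_i-P_i\|\leq\ell$. A \emph{block} is a subpath $P_a,\ldots,P_b$ with $a<b$. Its \emph{defect} is
\[
\max_{a\leq i<b}|\ip{N_i}{P_b-P_a}|.
\]
The defect of a single link can be comparable with its length. The next result says that suitable blocks do much better.

\begin{proposition}\label{prop:chain}
Let $\nu=1/(2D+1)$. There is a constant $C$, depending only on $\cN$, with the following property. Every chain of mesh $\ell$ and length at most $L$, where $L\geq\ell$, can be cut into blocks whose defects add up to at most $CL(\ell/L)^\nu$.
\end{proposition}

We first prove a statement about sets. A set of negative dimension is empty, and the distance to the empty set is $\infty$.

\begin{lemma}\label{lem:flat}
Let $Z$ range over a definable family of subsets of $\R^D$ of dimension at most $j$, where $j\geq0$. There are constants $H,C\geq1$ such that, for all $\sigma>0$ and $K\geq1$, the set $Z$ is covered by sets $Z',Z^1,\ldots,Z^H$ with the following properties.

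1) The set $Z'$ has dimension less than $j$, and depends definably on $\sigma$, $K$ and the parameter of $Z$.

2) Let $(Y,N)\in\cN$ with $\operatorname{dist}(Y,Z')>CK\sigma$. If $W,W'$ belong to the same sheet $Z^h$ and are within $\sigma$ of $Y$, then $|\ip N{W'-W}|\leq C\sigma/K$.
\end{lemma}

\begin{proof}
If $j=0$, take the points of $Z$ as sheets. Let $j\geq1$. Outside a set of dimension less than $j$, the set $Z$ is a $C^1$ manifold of dimension $j$. Split it according to a largest Pl\"ucker coordinate, in absolute value, of the tangent space. On each part, the corresponding coordinate projection to $\R^j$ has finite fibres. Apply $C^1$ cell decomposition to the whole family, taking the parameters first and then these $j$ coordinates.

Up to a set of dimension less than $j$, which we put into $Z'$, this presents $Z$ as a union of boundedly many sheets $\Psi(U)$. Here $U\subset\R^j$ is open, and $\Psi$ is a $C^1$ section of a coordinate projection. By Cramer's rule, the entries of its Jacobian matrix are at most $1$ in absolute value, so this matrix has norm at most $D$.

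Fix a sheet. For $1\leq i\leq j$, let $B_i$ be the set of $x\in U$ for which there is $(Y,N)\in\cN$ with
\[
\|Y-\Psi(x)\|\leq(2D+1)\sigma,\qquad|\ip N{\partial_i\Psi(x)}|\geq1/K.
\]
Choose such a pair definably in $x$ and all the parameters. Along a segment in $B_i$ parallel to the $i$-th axis, $\ip N{\partial_iY}=0$, so $\|\partial_i(\Psi-Y)\|\geq1/K$. By (F1), the segment has length at most $C_1K\sigma$, where $C_1$ is independent of the parameters.

Add to $Z'$ the sets $\overline{\Psi(U)}\setminus\Psi(U)$ and $\Psi(U\cap\partial B_i)$, where $\partial$ denotes the boundary in $\R^j$. They have dimension less than $j$, so 1) holds.

Let $Y$, $N$, $W=\Psi(x)$ and $W'=\Psi(x')$ be as in 2). We claim that, for $C$ large, the open ball of radius $(C_1K+3)\sigma$ about $x$ lies in $U$ and misses every $\partial B_i$. If not, let $x_*$ be a point of $(\R^j\setminus U)\cup\bigcup_i\partial B_i$ nearest to $x$. The map $\Psi$ is $D$-Lipschitz on $[x,x_*)$, and its limit at $x_*$ belongs to $Z'$ (if $x_*=x$, then $W\in Z'$). So $\operatorname{dist}(Y,Z')\leq\sigma+D(C_1K+3)\sigma$, which is excluded for $C$ large.

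The ball is therefore contained in $B_i$ or disjoint from it. It contains segments longer than $C_1K\sigma$, so it is disjoint from $B_i$. Since $\|x'-x\|\leq2\sigma$, the segment $[x,x']$ lies in the ball, and its image is within $(2D+1)\sigma$ of $Y$. Hence $|\ip N{\partial_i\Psi}|<1/K$ on this segment for all $i$. Integrating gives $|\ip N{W'-W}|\leq2D\sigma/K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Put $K=(L/\ell)^\nu$ and $\ell_j=K^{2(D-j)}\ell$, so that $\ell_j\leq\ell_0=L/K$ for $j\geq0$. We prove the following for $j=D,D-1,\ldots,-1$.

\emph{There are a constant $C_j$ and a set $Z_j$ of dimension at most $j$, depending definably on $(\ell,K)$ and not on the chain, such that the chain can be cut into good and bad blocks as follows. Every block has length at most $C_j\ell_j$. Every bad block starts within $C_j\ell_j$ of a point of $Z_j$, called its anchor. The defects of the good blocks add up to at most $C_jL/K$.}

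For $j=D$, take $Z_D=\R^D$ and make every link a bad block. For $j=-1$ there are no bad blocks, and the statement gives the proposition.

Assume the statement for some $j\geq0$. Group consecutive blocks into windows of length between $K\ell_j$ and $(K+C_j)\ell_j$, the last window being possibly shorter. There are at most $L/(K\ell_j)+1$ windows. Put $\sigma=(2C_j+2)K\ell_j$. In a window, each $Y_i$ is within $\sigma$ of all the vertices and all the anchors. Apply Lemma \ref{lem:flat} to $Z_j$, and put $Z_{j-1}=Z'$.

If a window contains some $Y_i$ with $\operatorname{dist}(Y_i,Z')\leq CK\sigma$, the whole window becomes one bad block. It starts within $O(K\sigma)=O(\ell_{j-1})$ of a point of $Z_{j-1}$.

In any other window, no anchor lies in $Z'$, so we can assign to each bad block a sheet containing its anchor. Take the first bad block of the window, and the last one assigned to the same sheet. Merge them and all the blocks between them. Repeat with the rest of the window. No sheet is used twice, so we obtain at most $H$ merged blocks, which contain all the bad blocks of the window. Declare them good.

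The two ends of a merged block are within $2C_j\ell_j$ of two anchors on the same sheet. By Lemma \ref{lem:flat}, its defect is at most $4C_j\ell_j+C\sigma/K=O(\ell_j)$. Summing over the windows, the new defects add up to $O(L/K+\ell_j)=O(L/K)$. All blocks have length $O(\ell_{j-1})$, and the induction is complete.
\end{proof}

\subsection{A control function}

Fix $0<\epsilon<1/2$. For a large $s_0$, consider the truncated cone
\[
\cC=\{X=(z,\rho)\in\R^m\times\R:\ \rho>e^{s_0},\ e^{-V}\rho<\|z\|<e^V\rho\},
\]
with coordinates $s=\log\rho$, $v=\log(\|z\|/\rho)$ and $\theta=z/\|z\|$. For $X\in\cC$, let $\cD(X)$ be the convex hull of the vectors $G$ such that, for some $z'$,
\[
(z',G)\in\cG_F,\qquad\|(z',F(z'))-X\|\leq\rho^{1-2\epsilon},\qquad\|G\|\leq2\rho^\epsilon.
\]

\begin{proposition}\label{prop:control}
If $s_0$ is large, then $\|G\|\geq e^{-V}/2$ for all $X\in\cC$ and $G\in\cD(X)$. Moreover, there is a bounded function $\cL$ on $\cC$ with the following properties.

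1) $\cL$ is locally Lipschitz, with constant $O((\log\rho)^2/\rho)$.

2) Let $[X,X']$ be a segment in $\cC$. Assume that $X'-X$ is a non-negative multiple either of $(0,1)$, or of $(G,\|G\|^2)$, where $G\in\cD(X'')$ for all $X''$ in a neighbourhood of the segment. Then
\[
\cL(X)-\cL(X')\geq\|\theta(X')-\theta(X)\|.
\]

3) If $\rho\to\infty$ and $\cL$ converges along a sequence in $\cC$, then $v$ converges along it.
\end{proposition}

\begin{proof}
We increase $s_0$ finitely many times without comment.

\emph{Step 1: an approximate chain rule.} A \emph{configuration} $\omega$ consists of a point $X\in\cC$, convex weights $\lambda_0,\ldots,\lambda_m$, and pairs $(z^i,G^i)\in\cG_F$ such that $\|G^i\|\leq2\rho^\epsilon$ and
\[
(z^i,F(z^i))=X+\rho^{1-2\epsilon}\xi_i,\qquad\|\xi_i\|\leq1.
\]
Configurations form a definable set. By Carath\'eodory's theorem, every element of $\cD(X)$ has the form $G=\sum\lambda_iG^i$ for some configuration. Put
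\[
p=e^v\ip G\theta,\qquad q=\|e^vG-p\theta\|,\qquad\tilde q=q+s^{-2},\qquad\Theta=(\theta,\xi_0,\ldots,\xi_m,1/s).
\]
The map $\Theta$ is bounded. Along a definable curve of configurations, $(G^i,-1)$ is orthogonal to the derivative of $X+\rho^{1-2\epsilon}\xi_i$. Averaging over $i$ gives
\[
|\rho'-\ip G{z'}|\leq3\rho^{1-\epsilon}\big(|s'|+\max_i\|\xi_i'\|\big).
\]
Now $z'=\rho e^v((s'+v')\theta+\theta')$ and $3\rho^{-\epsilon}\leq s^{-4}$. With $\|\cdot\|_1$ denoting the sum of the absolute values of the coordinates, we obtain
\begin{equation}\label{eq:star}
|(1-p)s'-pv'|\leq\tilde q\,\|\Theta'\|_1.
\end{equation}

On a curve parametrised by $s$, this gives $|1-p|/(|p|+\tilde q)\leq|v'|+\|\Theta'\|_1$, which is integrable. By Lemma \ref{lem:majorant}, $|1-p|\leq(|p|+\tilde q)/10$ for all configurations. Hence
\begin{equation}\label{eq:p}
q\leq1\quad\Longrightarrow\quad1/2\leq p\leq2.
\end{equation}
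In all cases $p^2+q^2\geq1/4$, so $\|G\|\geq e^{-V}/2$.

\emph{Step 2: an auxiliary function $E(s,v)$.} Consider the points $(s,v)$ over which there is a configuration with $q\leq1$. Over each of them, choose definably such a configuration $\omega_0(s,v)$, with $\tilde q$ at most twice the infimum among these configurations. By cell decomposition, finitely many $C^1$ graphs $v=c_i(s)$ cut $(s_0,\infty)\times(-V,V)$ into open bands of two kinds. On a band of the first kind, $\omega_0$ is nowhere defined, and we put $E=v$. On a band of the second kind, $\omega_0$ is defined and $C^1$, and each $\partial_v\Theta_j(\omega_0)$ has constant sign. There we put $E=v+4\sum_j\pm\Theta_j(\omega_0)$, with the signs chosen so that $E_v=1+4\|\partial_v\Theta(\omega_0)\|_1$.

The function $E$ is bounded. By (\ref{eq:star}) with $s$ fixed, and (\ref{eq:p}), we have $\tilde q(\omega_0)\|\partial_v\Theta(\omega_0)\|_1\geq1/2$. Hence, on the bands,
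\begin{equation}\label{eq:Ev}
E_v\geq1,\qquad E_v\geq1/\tilde q\ \text{ for every configuration with }q\leq1.
\end{equation}

Let $u=-E_s/E_v$ be the slope of the level curves of $E$. For configurations with $q\leq1$, let $P=(1-p)/p$. Along a definable curve $v(s)$ in a band, $v'-u=E_v^{-1}\,dE/ds$, so $|u|\leq|v'|+|dE/ds|$. Along a definable curve of configurations with $q\leq1$ over a band, (\ref{eq:star}), (\ref{eq:p}) and (\ref{eq:Ev}) give
\[
|P-u|\leq|P-v'|+|v'-u|\leq\tilde q\,\big(2\|\Theta'\|_1+|dE/ds|\big).
\]
By Lemma \ref{lem:majorant}, there is an integrable definable $C^1$ function $a(s)$, with $s^{-2}\leq a\leq1/4$, such that on the bands
\begin{equation}\label{eq:a}
|u|\leq a,\qquad|P-u|\leq a\tilde q\ \text{ whenever }q\leq1.
\end{equation}

\emph{Step 3: truncation.} Define
\[
Q(s,v)=\int_{-V}^v\min\{E_v(s,t),1/a(s)\}\,dt.
\]
Refine the bands so that $E_v-1/a$ has constant sign on each. On each band, $Q$ is then the sum of $E$ or $v/a$ and a definable function of $s$. So $Q$ is definable and $C^1$ on the bands. It is bounded, because $E$ is bounded and the number of bands is finite.

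Along a definable curve $v(s)$ in a band,
\[
Q_s+uQ_v=\frac{dQ}{ds}-\frac{Q_v}{E_v}\,\frac{dE}{ds},
\]
and $0<Q_v\leq E_v$. By Lemma \ref{lem:majorant}, there is an integrable function $b(s)\leq1$ such that
\begin{equation}\label{eq:b}
|Q_s+uQ_v|\leq b\quad\text{on the bands}.
\end{equation}
We put
\[
\cL=8Q(s,v)+8\int_s^\infty(b+61a).
\]

On the bands, $1\leq Q_v\leq1/a\leq s^2$ and $|Q_s|\leq b+aQ_v\leq2$. The function $Q$ is $s^2$-Lipschitz in $v$ and continuous on the bands, so it is continuous everywhere. Almost every translate of a segment meets the graphs separating the bands in finitely many points. So $Q$ is locally Lipschitz with constant $O(s^2)$, and 1) follows.

The limit $Q_\infty(v)=\lim_{s\to\infty}Q(s,v)$ exists by monotonicity, and is strictly increasing since $Q_v\geq1$. Suppose that $\liminf v<v_1<v_2<\limsup v$ along a sequence as in 3). Then the limit of $Q$ along it is at most $Q_\infty(v_1)$ and at least $Q_\infty(v_2)$, which is impossible. This proves 3).

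\emph{Step 4: proof of 2).} The points of $\cC$ which do not lie over a band form a null set. By Fubini's theorem and continuity, we may translate the segment slightly, and assume that almost all of its points lie over bands. It suffices to show that $\cL'\leq-\|\theta'\|$ at these points. Since $s'\geq0$, (\ref{eq:b}) gives $Q'\leq bs'+Q_v(v'-us')$. So it suffices to prove
\begin{equation}\label{eq:goal}
Q_v(v'-us')\leq61as'-\|\theta'\|/8.
\end{equation}

In the direction $(0,1)$ we have $v'=-s'$ and $\theta'=0$, so (\ref{eq:goal}) holds. In the direction $(G,\|G\|^2)$, after multiplying the velocity by $\rho e^{2v}$, we have
\[
s'=p^2+q^2,\qquad v'=p-p^2-q^2,\qquad\|\theta'\|=q.
\]

If $q>1$, then $s'\geq2|p|$, so $v'\leq-s'/2$. As $|u|\leq1/4$ and $Q_v\geq1$, the left side of (\ref{eq:goal}) is at most $-s'/4\leq-q/4$.

If $q\leq1$, then $1/4\leq s'\leq5$ by (\ref{eq:p}), and by (\ref{eq:a})
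\[
v'-us'=(P-u)s'-q^2/p\leq a\tilde qs'-q^2/2.
\]
Assume first that $q\geq40a$. Then $\tilde q\leq2q$, so $v'-us'\leq-q^2/4$. By (\ref{eq:Ev}), $Q_v\geq\min\{1/\tilde q,1/a\}\geq1/(2q)$, and (\ref{eq:goal}) follows. Assume next that $q<40a$. Since $aQ_v\leq1$, the left side of (\ref{eq:goal}) is at most $\tilde qs'\leq41as'$, while $q/8\leq5a\leq20as'$. So (\ref{eq:goal}) holds again.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We keep the notation of Subsection \ref{sec:profile}. Put $D=m+1$, $\nu=1/(2D+1)$ and $\epsilon=\gamma\nu/4$. Let $\cN$ consist of the pairs
\[
\Big((z,F(z)),\ \frac{(G,-1)}{\sqrt{1+\|G\|^2}}\Big),\qquad(z,G)\in\cG_F,
\]
together with all pairs $(Y,0)$, $Y\in\R^D$. By (\ref{eq:chain}), Proposition \ref{prop:chain} applies to $\cN$.

\emph{Step 1: a polygonal path.} Join $(x_n,\rho_n)$ to $(x_{n+1},\rho_n)$ by one horizontal link. Then go up to $(x_{n+1},\rho_{n+1})$ by vertical links of length at most $\rho_n^{1-\gamma}$. Call the $n$-th horizontal link \emph{marked} if $\|G_n\|\leq\rho_n^\epsilon$, and in that case let it carry the pair in $\cN$ given by $(z_n,G_n)$. Every other link carries its initial point and the zero vector.

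Write $x_{n+1}-x_n=\eta_nG_n+e_n$ for a marked link, and $x_{n+1}-x_n=e_n$ for an unmarked one. By (\ref{eq:D3}) and (\ref{eq:N1}), in both cases
\begin{equation}\label{eq:en}
\|e_n\|=O\big(\rho_n^{-\epsilon}(\rho_{n+1}-\rho_n)\big).
\end{equation}
By (\ref{eq:N1}) and $\rho_{n+1}=O(\rho_n)$, the part of the path at heights $\rho\in[2^k,2^{k+1})$ has length $O(2^k)$. Therefore the following integral along the path, with respect to arc length, is finite:
\begin{equation}\label{eq:finiteint}
\int(\log\rho)^2\rho^{-1-\epsilon}<\infty.
\end{equation}
By the choice of $V$, the path and all points at distance $o(\rho)$ from it eventually lie in $\cC$.

\emph{Step 2: blocks.} Cut the path at vertices into pieces, so that a piece starting at height $\rho$ has length between $\rho^{1-\gamma/2}$ and $2\rho^{1-\gamma/2}$. By (\ref{eq:D2}) and (\ref{eq:D3}), such a piece is a chain of mesh $O(\rho^{1-\gamma})$. Proposition \ref{prop:chain} cuts it into blocks whose defects add up to $O(\rho^{-2\epsilon})$ times its length.

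Number all the blocks consecutively. Let the $k$-th block go from $X_k=(\zeta_k,t_k)$ to $X_{k+1}$, and have defect $\Delta_k$. Let $\bar e_k$ be the sum of the $e_n$ over its horizontal links. By (\ref{eq:en}) and (\ref{eq:finiteint}),
\begin{equation}\label{eq:sum}
\sum_k\frac{(\log t_k)^2}{t_k}\big(\|\bar e_k\|+t_k^\epsilon\Delta_k\big)<\infty.
\end{equation}

We claim that there is a point $X_k'$ such that Proposition \ref{prop:control}, part 2), applies to $[X_k,X_k']$, and
\begin{equation}\label{eq:close}
\|X_{k+1}-X_k'\|=O\big(\|\bar e_k\|+t_k^\epsilon\Delta_k\big).
\end{equation}
If the block has no marked link, take $X_k'=(\zeta_k,t_{k+1})$. Otherwise put $\eta=\sum\eta_n$ and $G=\eta^{-1}\sum\eta_nG_n$, where the sums are over the marked links of the block. Then $\zeta_{k+1}-\zeta_k=\eta G+\bar e_k$. Since $2\epsilon<\gamma/2$, for large $k$ we have $G\in\cD(X)$ at all points $X$ within $O(t_k^{1-\gamma/2})$ of $X_k$. In particular $\|G\|\geq e^{-V}/2$. So part 2) applies with
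\[
X_k'=X_k+(t_{k+1}-t_k)\,(G/\|G\|^2,1).
\]
By the definition of the defect, each marked link satisfies
\[
|\ip{G_n}{\zeta_{k+1}-\zeta_k}-(t_{k+1}-t_k)|\leq3t_k^\epsilon\Delta_k.
\]
Averaging these inequalities gives
\[
\big|\eta\|G\|^2+\ip G{\bar e_k}-(t_{k+1}-t_k)\big|\leq3t_k^\epsilon\Delta_k.
\]
Hence $\|X_{k+1}-X_k'\|\leq2\|\bar e_k\|+3t_k^\epsilon\Delta_k/\|G\|$, which proves the claim.

\emph{Step 3: convergence of $z_n/\rho_n$.} Both $X_k'$ and $X_{k+1}$ are within $o(t_k)$ of $X_k$. By Proposition \ref{prop:control} and (\ref{eq:close}), there is a constant $C$ such that
\[
\cL(X_k)-\cL(X_{k+1})\geq\|\theta(X_{k+1})-\theta(X_k)\|-C\,\frac{(\log t_k)^2}{t_k}\big(\|\bar e_k\|+t_k^\epsilon\Delta_k\big).
\]
Since $\cL$ is bounded, (\ref{eq:sum}) shows that $\theta(X_k)$ and $\cL(X_k)$ converge. By part 3) of the proposition, $v(X_k)$ converges too. Every $(z_n,\rho_n)$ is within $o(\rho_n)$ of some $X_k$. So there are $w>0$ and a unit vector $\theta$ with
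\begin{equation}\label{eq:limit}
z_n/\rho_n\to w\theta.
\end{equation}

\emph{Step 4: the clock.} By (\ref{eq:N2}) and (\ref{eq:limit}), $1=w\ip{G_n}\theta+o(\|G_n\|)$. Multiply by $\eta_n$, and use $\eta_n\|G_n\|\leq d_n$, (\ref{eq:D3}) and (\ref{eq:N1}):
\[
\eta_n=w\ip{x_{n+1}-x_n}\theta+o(\rho_{n+1}-\rho_n).
\]
Summing, we find that $J_n=w^{-2}\sum_{k<n}\eta_k$ satisfies $J_n\sim\rho_n\sim r_n/w$. In particular $J_{n+1}\sim J_n$.

Let $\Phi=R^{-1}$, let $\varrho$ be its growth law, and let $T=\varrho^{-1}$. Then $T'=1/|\Phi'|$ is non-decreasing, and the definition of $\eta_n$ reads
\[
\delta_n/w^2=T'(\rho_n)(J_{n+1}-J_n).
\]
Fix $0<\lambda_-<1<\lambda_+$. For large $n$ we have $\lambda_-J_{n+1}\leq\rho_n\leq\lambda_+J_n$, and hence
\begin{align*}
T(\lambda_-J_{n+1})-T(\lambda_-J_n)&\leq\lambda_-\delta_n/w^2,\\
T(\lambda_+J_{n+1})-T(\lambda_+J_n)&\geq\lambda_+\delta_n/w^2.
\end{align*}
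Summing shows that $\tau_n\to\infty$, and that $T(\lambda_-J_n)\leq\tau_n/w^2\leq T(\lambda_+J_n)$ for large $n$. Since $\lambda_\pm$ are arbitrary,
\[
\varrho(\tau_n/w^2)\sim J_n\sim\rho_n=\Phi^{-1}(f(z_n)).
\]
Together with (\ref{eq:limit}), this is (\ref{eq:follow}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take the profiles of Theorem \ref{thm:general} for the graph of $\nabla f$. If some $\nabla f(z_n)$ vanishes, the sequence is stationary from then on. Assume that none does.

Suppose that $\{z_n\}$ has a cluster point $z_\infty\in\R^m$. We recall the argument of \cite{AMA}. Put $y_n=f(z_n)-f(z_\infty)$, which decreases to $0$. By \cite{kurdyka}, there is a continuous concave increasing function $\psi$, with $\psi(0)=0$, such that $\psi'(f(z)-f(z_\infty))\|\nabla f(z)\|\geq1$ for all $z$ near $z_\infty$ with $f(z)>f(z_\infty)$. When $z_n$ is near $z_\infty$, (\ref{eq:armijo}) and concavity give
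\[
\alpha\|z_{n+1}-z_n\|\leq\psi(y_n)-\psi(y_{n+1}).
\]
So the sequence eventually stays near $z_\infty$, has finite length, and converges to $z_\infty$. This point is critical by \cite[Proposition 1.2.1]{bertsekas}.

Otherwise $\|z_n\|\to\infty$. By (\ref{eq:armijo}), $\sum\|z_{n+1}-z_n\|^2\leq\bar\delta(f(z_0)-\inf f)/\alpha$, so the steps tend to $0$. With $x_n=z_n$ and $g_n=\nabla f(z_n)$ we have an escaping sequence, and Theorem \ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mmt}]
If some gradient vanishes, the sequence becomes stationary by (\ref{eq:mmt2}). If there is a cluster point, the preceding argument, with $1/A$ in place of $\alpha$, shows convergence. Otherwise $\|z_n\|\to\infty$, and $v_n\to0$ by (\ref{eq:mmt2}).

Put $x_n=z_n-\Gamma_nv_{n-1}$. The numbers $\Gamma_n$ are bounded and satisfy $\Gamma_n=\mu_n(1+\Gamma_{n+1})$. So $x_n-z_n\to0$, and
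\[
x_{n+1}-x_n=-(1+\Gamma_{n+1})(v_n-\mu_nv_{n-1})=-(1+\Gamma_{n+1})\delta_n\nabla f(z_n).
\]
With the learning rates $(1+\Gamma_{n+1})\delta_n$, (\ref{eq:mmt2}) gives $d_n=O(\|v_n\|)$ and (\ref{eq:D1}). Hence we have an escaping sequence, and Theorem \ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume that $z_\infty=0$ and $f(0)=0$. The point $0$ is critical and $\nabla f$ is Lipschitz near it, so $\delta_n\geq\delta_*$ for some $\delta_*>0$. Thus $\tau_n\asymp n$. If some gradient vanishes, 1) holds. Otherwise $y_n=f(z_n)$ and $r_n=\|z_n\|$ are positive, and (\ref{eq:armijo}) gives
\begin{equation}\label{eq:step}
\|z_{n+1}-z_n\|^2\leq\bar\delta y_n/\alpha.
\end{equation}

\emph{Step 1: either 1) holds, or $y_n=O(r_n^3)$.} The symmetric matrix $M=\nabla^2f(0)$ satisfies $\ip{Mz}z=O(\|Mz\|^2)$. By Taylor's formula, there is $C_1$ with $f(z)\leq C_1(\|\nabla f(z)\|^2+\|z\|^3)$ near $0$. Put $k_n=y_n/r_n^3$. If $n$ is large and $k_n\geq2C_1$, then $\|\nabla f(z_n)\|^2\geq y_n/(2C_1)$. Hence $y_{n+1}\leq\chi^2y_n$, for a constant $0<\chi<1$. If this happens for all large $n$, then (\ref{eq:step}) gives 1).

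Otherwise $k_n<2C_1$ infinitely often. If $n$ is large and $k_n\leq4C_1$, then $\|z_{n+1}-z_n\|=O(r_n^{3/2})$, so $(r_n/r_{n+1})^3\leq\min\{2,\chi^{-2}\}$. It follows that $k_{n+1}\leq2k_n$ if $k_n<2C_1$, and that $k_{n+1}\leq k_n$ if $2C_1\leq k_n\leq4C_1$. So $k_n\leq4C_1$ for all large $n$, and
\begin{equation}\label{eq:slow}
y_n=O(r_n^3),\qquad\|z_{n+1}-z_n\|=O(r_n^{3/2}).
\end{equation}

\emph{Step 2: inversion.} Assume (\ref{eq:slow}). Let $\iota(z)=z/\|z\|^2$. The function $\tilde f=f\circ\iota$, restricted to the exterior of a large ball, is globally subanalytic. The derivative of $\iota$ at $z$ is $\|z\|^{-2}O_z$, where $O_z$ is the reflection in $z^\perp$. Put
\[
\tilde z_n=\iota(z_n),\qquad\tilde g_n=\nabla\tilde f(\tilde z_n)=r_n^2O_{z_n}\nabla f(z_n),\qquad\tilde\delta_n=\delta_nr_n^{-4}.
\]
Then $\tilde\delta_n\|\tilde g_n\|^2=\delta_n\|\nabla f(z_n)\|^2$. By (\ref{eq:slow}) and Taylor's formula, $\tilde\delta_n\|\tilde g_n\|=O(\|\tilde z_n\|^{1/2})$ and
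\[
\tilde z_{n+1}-\tilde z_n=-\tilde\delta_n\tilde g_n+O\big(\|\tilde z_n\|^{-1/2}\tilde\delta_n\|\tilde g_n\|\big).
\]
So this is an escaping sequence for $\tilde f$, with $x_n=\tilde z_n$, $\gamma=1/3$, and $\alpha/2$ in place of $\alpha$.

Let $\tilde\tau_n$ be its clock. By Theorem \ref{thm:general} and the proof of Corollary \ref{cor:power}, there is a rational $l>0$, from a finite set determined by $\tilde f$, such that
\[
\tilde z_n/\tilde\tau_n^{1/(l+2)}\to\tilde z_*\neq0,\qquad y_n\sim\frac{r_n^{-2}}{l(l+2)\tilde\tau_n}.
\]
Hence $y_n\asymp r_n^l$, and $l\geq3$ by (\ref{eq:slow}). Moreover $\tilde\tau_{n+1}\sim\tilde\tau_n$, and
\[
\delta_n=r_n^4(\tilde\tau_{n+1}-\tilde\tau_n)\sim\|\tilde z_*\|^{-4}\,\tilde\tau_n^{-4/(l+2)}(\tilde\tau_{n+1}-\tilde\tau_n).
\]
Summing gives
\[
\tau_n\sim\frac{l+2}{l-2}\,\|\tilde z_*\|^{-4}\,\tilde\tau_n^{(l-2)/(l+2)}\sim\frac{l+2}{l-2}\,r_n^4\tilde\tau_n.
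\]
Thus $r_n\tau_n^{1/(l-2)}$ has a positive limit, and $y_n\sim r_n^2/(l(l-2)\tau_n)$. Since $z_n$ and $\tilde z_n$ have the same direction, 2) follows.
\end{proof}

\section{Conclusions}

For a definable $C^1$ function bounded from below, every run of Backtracking GD converges in the projective space used in \cite{TN}. An escaping run obeys one of finitely many growth laws, with the sum of the learning rates as its time. A run converging sublinearly to a point of analyticity obeys a power law in the same time. Our results concern full-batch training and the leading term only, and they leave the following questions open.

{\bf Question 1.} Does Theorem \ref{thm:main} extend to the mini-batch backtracking methods of \cite{TN}? Our proof uses the decrease of the full cost at every step.

{\bf Question 2.} Does Theorem \ref{thm:mmt} hold for the backtracking version of Nesterov's method in \cite{TN}? There the gradient is evaluated at a point where Armijo's condition does not control the value of $f$.

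{\bf Question 3.} What are the possible growth rates of $\tau_n$ as a function of $n$ along an escaping run? Without a Lipschitz bound on $\nabla f$, the usual lower bound on the learning rates is not available.

{\bf Question 4.} Can the list of profiles be computed from the architecture of a network, for example one with softmax attention?

\end{document}
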